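# THE PRICE OF MISSING ERROR BARS IN SAFE ONLINE BIDDING: AN AUDITED LYAPUNOV FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent algorithms for bidding under budget and return-on-investment (ROI) constraints avoid Slater's condition and have guarantees proportional to the error of a regression oracle. However, they must be told how large that error is. We determine what is achievable when it is unknown. Suppose that rewards and costs lie in a known $D$-dimensional space and that the context distribution is known. From bandit feedback, our algorithm AuditBid converts any oracle with unknown cumulative error $\mathcal E$ into regret and anytime ROI violation $\tilde O(\mathcal E+D^{1/4}\sqrt T)$, for a fixed bid set and budget rate. The second term is absent under Slater's condition, and we prove that it is necessary without it. For every symmetric convex model class containing the constants, we further show that under full feedback, bidding without error bars is equivalent to computing them. Finally, we find the optimal rates under unknown smoothness: a bidder with sublinear regret on $\beta_0$-smooth markets can be rate-optimal on $\beta$-smooth markets, $\beta\ge\beta_0$, exactly when $\beta\le2\beta_0$.

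## 1 INTRODUCTION

An autobidder acts on predictions. Learned models estimate the value and the cost of each bid, and a controller uses these estimates to buy as much value as the advertiser's budget and ROI target permit. The models are usually neural networks or boosted trees. They are often accurate, but they rarely come with a valid statement of how accurate they are.

Much recent work on this problem aims to remove Slater's condition, the assumption that some policy meets every constraint with room to spare. Slivkins et al. (2023) obtain $\tilde O(\sqrt T)$ regret and violation under that condition. Without it, Guo & Liu (2024) and Sarkar & Sinha (2026) obtain $\tilde O(T^{3/4})$ from a known bound on the oracle's squared error. Guo et al. (2025) and Ben Yahmed (2026) obtain $\tilde O(\sqrt T)$ from pointwise confidence intervals. Our starting point is L2FOB (Guo et al., 2026), a bidding framework whose stated Slater-free guarantees are proportional to the oracle's cumulative error. That error is also an input, since L2FOB shifts each prediction by it. The guarantee therefore reflects the error that the designer can certify, which may far exceed the error that the oracle makes. This raises a question:

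*Without Slater's condition, can a bidder benefit from an accurate oracle when nobody tells it that the oracle is accurate?*

The obstacle is easy to describe. Suppose the oracle predicts that every impression misses the ROI target by a small amount $\delta$. If it is right, buying impressions accumulates violation at rate $\delta$. If it has errors of order $\delta$ with irregular signs, a constant fraction of impressions is profitable, and abstaining has linear regret. The bidder must therefore keep buying until it has *tested* the oracle. We show that the cost of this test is exactly the price of missing error bars. Our contributions are the following:

- **Algorithm design.** AuditBid replays its own past policies to measure the oracle's error, and uses the measurement to tune a virtual-queue controller. It needs only bandit feedback and makes no assumption on the oracle.
- **Matching guarantees.** In a $D$-dimensional model, AuditBid pays an additive $\tilde O(D^{1/4}\sqrt T)$ (Theorem 1). This is sublinear for $D$ up to nearly $T^2$, far beyond the range in which the model can be learned. Any algorithm whose violation with an exact oracle is of smaller order has linear regret with a slightly inexact one (Theorem 2).
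- **A general equivalence.** For symmetric convex classes under full feedback, every adaptive Slater-free bidder can be converted into a procedure that outputs valid error bars, and conversely (Theorem 3).

Section 5 derives rates for unknown smoothness, nested linear models and boosted stumps, tight up to logarithmic factors. The statistical tools come from nonparametric testing and are credited in Appendix A. Our contribution is to show that constrained bidding requires such tests and can carry them out at the optimal cost.

## 2 MODEL AND PRELIMINARIES

**Safe Online Bidding under Constraints.** There are $T$ rounds and a set $\mathcal A$ of $K$ bids, including a null bid with zero reward and cost. Contexts $v_t\in\mathcal X$ are i.i.d. from a law $\mu$, which is known as in Guo et al. (2026). After bidding $b_t$, the learner observes a reward and a cost $(r_t,c_t)\in[0,1]^2$. They are drawn from a fixed law given $(v_t,b_t)$, with unknown means $r(v_t,b_t)$ and $c(v_t,b_t)$. Under *full feedback*, the outcomes of all bids are observed.

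The budget is $B=\rho T$ with $\rho\in(0,1]$, and the ROI target is $\gamma>0$. Define
$$g_1=c-\rho,\qquad g_2=\frac{\gamma c-r}{1+\gamma},$$
with realized values $g_{1,t},g_{2,t}\in[-1,1]$. A policy $\pi$ maps contexts to distributions over bids, and $u(\pi)=\mathbb E_{v\sim\mu,\,b\sim\pi(v)}u(v,b)$.

**Baselines.** The benchmark is the best feasible policy:
$$\nu^*=\sup\{r(\pi):\ g_1(\pi)\le0,\ g_2(\pi)\le0\}.\tag{1}$$
We measure performance by
$$\mathrm{Regret}(t)=t\nu^*-\sum_{s\le t}r_s,\quad \mathrm V_{\rm ROI}(t)=\sum_{s\le t}(\gamma c_s-r_s),\quad \mathrm V_{\rm B}(t)=\sum_{s\le t}(c_s-\rho).\tag{2}$$
A market has *Slater margin* $\xi$ if some policy has $g_1(\pi),g_2(\pi)\le-\xi$. We assume no positive margin.

**Oracles and Assumptions.** Before a context is drawn, the oracle supplies predictions $\bar r_t,\bar c_t:\mathcal X\times\mathcal A\to[0,1]$, which may depend arbitrarily on the past. With $\|u\|_*^2=\mathbb E_v\max_b u(v,b)^2$, its cumulative error is
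$$\mathcal E(t)=\sum_{s\le t}\varepsilon_s,\qquad \varepsilon_s=\|\bar r_s-r\|_*+\|\bar c_s-c\|_*,\qquad \mathcal E=\mathcal E(T).$$
This is at most the sup-norm error $\mathcal E_r+\mathcal E_c$ of Guo et al. (2026). We also use the on-policy squared error
$$\mathrm{Est}=\sum_n e_n,\qquad e_n=\big[(\bar r_n-r)^2+(\bar c_n-c)^2\big](\pi_n),$$
where $n$ indexes the rounds in which the oracle is queried and $\pi_n$ is the policy then played. **The learner knows neither $\mathcal E$ nor $\mathrm{Est}$.** Its only knowledge of $r$ and $c$ is the following.

**Assumption 1.** The learner knows a space $\mathcal V$ of square-integrable functions on $\mathcal X\times\mathcal A$, of dimension $D\ge1$, and a number $\zeta\ge0$, such that $r$ and $c$ are each within $\zeta$ of $\mathcal V$ in $\|\cdot\|_*$.

The predictions need not lie in $\mathcal V$. Throughout, $O(\cdot)$ denotes an upper bound whose constant may depend on $\gamma$, and $\tilde O(\cdot)$ also hides logarithms. Norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products of functions on $\mathcal X$ refer to $\mu$.

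## 3 AUDITED ONLINE BIDDING ALGORITHM

AuditBid alternates *learning rounds*, in which a controller sets the bid, with *replay rounds*, which collect data for audits. Fix a failure probability $p\in(0,1)$ and let $L=\lceil\ln(9T/p)\rceil$.

A controller with *allowance* $H$ starts with queues $Q_1=Q_2=0$, a cap $M=4$ and the step size $\eta=1/(8H)$. Its multipliers $\lambda_i=e^{\eta Q_i}$ are derivatives of the potential $e^{\eta Q}/\eta$. They define the score
$$\ell=\frac{r-\lambda_1g_1-\lambda_2g_2}{1+\lambda_1+\lambda_2}.$$
We write $\bar\ell$ for the score computed from the predictions. After each of its rounds, the controller performs the update
$$Q_i\leftarrow Q_i+g_{i,t}-\eta;\qquad\text{if now }\lambda_1+\lambda_2>M,\text{ set }Q_1=Q_2=0\text{ and double }M.\tag{3}$$

**Algorithm 1: AuditBid**

Set $U=L$ and start a controller with $H=3\sqrt{KTU}$. For $n=1,2,\dots$, until $T$ rounds have passed:

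1. **Predict.** Query the oracle for $\bar r_n,\bar c_n$, and put $\kappa=\sqrt{KT/U}$.
2. **Bid.** Play one learning round with the policy
$$\pi_n(b\mid v)=\frac1{z(v)+\kappa\big(\max_{b'}\bar\ell(v,b')-\bar\ell(v,b)\big)},\tag{4}$$
where $z(v)\in[1,K]$ makes the probabilities sum to one. Apply (3) and pass the outcome to the oracle.
3. **Replay.** For each $j\ge0$ such that $2^j$ divides $n$, let $I=\{n-2^j+1,\dots,n\}$ and play $2^j$ replay rounds. In each, draw $s$ uniformly from $I$ and bid according to $\pi_s$. The queues stay unchanged.
4. **Audit.** From the replay of $I$, compute an upper confidence bound $A_I$ on $\sum_{s\in I}e_s$ by adding the bounds of Lemma 3 for reward and cost.
5. **Retune.** Let $\hat U_n$ be the sum of $A_I$ over the dyadic blocks in the binary decomposition of $\{1,\dots,n\}$. If $\hat U_n>U$, set $U=2\hat U_n$ and start a new controller with $H=3\sqrt{KTU}$.

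**Stopping rule.** Once less than one unit of budget remains, use the null bid in all remaining rounds.

- **Auditing by Replay.** Data from learning rounds are collected adaptively, under changing predictions. A replay gives i.i.d. data from a known design. It also has the same mean reward and cost as the policies it repeats, so it inherits their safety.
- **Capped Exponential Queues.** Prediction errors are weighted by the multipliers, which can be large without Slater's condition. Each reset in (3) releases enough potential to pay for the errors made under the next cap.

## 4 MAIN RESULTS AND PROOFS

**Theorem 1.** *Under Assumption 1 and bandit feedback, for every oracle, AuditBid never exceeds the budget. With probability at least $1-p$,*
$$\mathrm{Regret}(T)=O\big((1+\nu^*/\rho)\,\Gamma\big),\qquad \mathrm V_{\rm ROI}(t)=O(\Gamma)\quad\forall t\in[T],$$
*where*
$$\Gamma=L^4\sqrt{KT\big(\mathrm{Est}+\sqrt D+T\zeta^2\big)}.$$
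*A version with restarts has the same guarantee with*
$$\Gamma=\tilde O\big(\sqrt K\,(\mathcal E+D^{1/4}\sqrt T+\zeta T)\big).$$

**Remark 1 (With a Slater margin, error bars are unnecessary).** Suppose the margin is $\xi>0$. In each round, solve (1) with the predictions, and use the null bid if that program is infeasible. The resulting policy has $g_i\le\varepsilon_t$. If $\varepsilon_t\le\xi$, mixing any feasible policy with weight $\varepsilon_t/\xi$ on a Slater policy makes it feasible for the predictions. So the mean regret of the round is at most $(2+1/\xi)\varepsilon_t$, a bound that holds trivially if $\varepsilon_t>\xi$. This gives expected violations $O(\mathcal E)$ and expected regret $O(\mathcal E/\xi)$ before stopping, for every $D$. For a budget alone, the null bid supplies such a margin.

The next theorem shows that removing the factor $1/\xi$ costs $D^{1/4}\sqrt T$.

**Theorem 2.** *Let $3\le D\le T^2$, $K=3$, $\gamma=\rho=1$ and $\delta=(D-2)^{1/4}/(64\sqrt T)$. There are $\mu$ and $\mathcal V$ such that the following hold for every algorithm, even with full feedback, among markets satisfying Assumption 1 with $\zeta=0$.*

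*(i) Either $\mathbb E\,\mathrm V_{\rm ROI}(T)\ge\delta T/8$ in a context-free market with an exact oracle, or $\mathbb E\,\mathrm{Regret}(T)\ge T/11$ in a market where the oracle errs by at most $8\delta$ at every point.*

*(ii) Suppose $\delta^2T\ge8$ and $4\delta\le\xi\le1/8$, and consider only markets with Slater margin $\xi/2$. Either $\mathrm V_{\rm ROI}(T)>\delta T/2$ with probability at least $1/4$ in a market with an exact oracle, or $\mathrm{Regret}(T)\ge\mathcal E/(64\xi)$ with probability at least $1/2$ in a market with $\mathcal E=8\delta T$.*

By (i), a bound $C\mathcal E+\Lambda$ on expected regret and violation with $C\le1/(176\delta)$ must have $\Lambda=\Omega(D^{1/4}\sqrt T)$. The additive term of Theorem 1 is therefore optimal up to logarithms, for fixed $K$ and $\rho$. Guarantees that take the oracle's error as input are unaffected.

We next consider general classes. Let $\mathcal G$ be a convex symmetric set of functions $\mathcal X\to[-\frac12,\frac12]$ that contains the constant $\frac12$.

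- A **$(C,\Lambda)$-bidder** keeps the expectations of all three quantities in (2) below $C\,\mathbb E\mathcal E(t)+\Lambda$ for every $t\le T$, without the stopping rule. It does so under full feedback, for every oracle and every market with $r(\cdot,b),c(\cdot,b)\in\frac12+\mathcal G$.
- A **$(C,\Lambda)$-auditor** receives $n\le T$ i.i.d. pairs with $v\sim\mu$ and $Y\sim\mathrm{Ber}(\frac12+h(v))$, for an unknown $h\in\frac12\mathcal G$. With probability at least $3/4$, it outputs a number $A$ with
$$\|h\|_1\le A\le C\|h\|_2+\Lambda/n.$$

**Theorem 3.** *Fix $K\ge2$, and let $C\ge1$ and $\Lambda\ge\sqrt T$. For every such $\mathcal G$, a $(C,\Lambda)$-bidder for $\gamma=\rho=1$ yields a $(128C,\tilde O(C\Lambda))$-auditor. Conversely, a $(C,\Lambda)$-auditor yields an $(\tilde O(C),\tilde O(\Lambda))$-bidder for every $\gamma$ and $\rho$.*

Thus, for polylogarithmic $C$, the two problems have the same optimal $\Lambda$ up to logarithms. The proof is in Appendix C.4.

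### 4.1 Proof of Theorem 1

We use three lemmas, proved in Appendix C. Call $\Delta=\mathbb E_v\max_b\ell(v,b)-\ell(\pi)\ge0$ the *shortfall* of a controller round played with policy $\pi$.

**Lemma 1.** *With probability at least $1-Te^{-L}$, the following holds for every controller started during the $T$ rounds with allowance $H\ge\sqrt{2TL}$. As long as its shortfalls sum to at most $H$, its running sums of $\nu^*-r_t$, $g_{1,t}$ and $g_{2,t}$ are at most $O(L^2H)$.*

**Lemma 2.** *The policy (4) has shortfall at most $2K/\kappa+\kappa e_n/2$.*

**Lemma 3.** *Let $(z_i,Y_i)_{i\le m}$ be i.i.d., with $z_i\sim P$, $Y_i\in[0,1]$ and $\mathbb E[Y_i\mid z_i]=f(z_i)$. Suppose that $P$ and a $[0,1]$-valued predictor $\bar f$ are known, and that $f$ is within $\zeta$ of a known subspace of $L_2(P)$ of dimension at most $D$. One can compute $A$ such that, with probability at least $1-e^{-L}$,*
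$$m\|f-\bar f\|_P^2\le A\le3m\|f-\bar f\|_P^2+m\zeta^2+900L\sqrt D.$$

We first analyze the algorithm without its stopping rule. Write $\mathrm{Est}_n=\sum_{s\le n}e_s$.

**Validity of the Audits.** Condition on the history at the start of the replay of $I$. The triples $z=(s,v,b)$ and their outcomes are i.i.d., and the law $P$ of $z$ is known. Regard $\bar r_s(v,b)$ and $\bar c_s(v,b)$ as functions of $z$. Then
$$\sum_{s\in I}e_s=|I|\big(\|\bar r-r\|_P^2+\|\bar c-c\|_P^2\big).$$
Since $\|u\|_P\le\|u\|_*$, Lemma 3 applies. It is used at most $2T$ times. Outside an event of probability $2Te^{-L}$, therefore, every $n$ satisfies
$$\mathrm{Est}_n\le\hat U_n\le3\,\mathrm{Est}_n+2T\zeta^2+O(L^2\sqrt D).\tag{5}$$

**Learning Rounds.** Let $U_n$ and $H_n$ be the values in force in learning round $n$. By (5) and Step 5, $\mathrm{Est}_{n-1}\le U_n$. As $e_n\le2\le U_n$, we get $\mathrm{Est}_n\le2U_n$. By Lemma 2, the shortfalls of the current controller sum to at most $2KT/\kappa+\kappa U_n=H_n$, so Lemma 1 applies to every controller.

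Successive values of $U$ at least double, so the allowances used so far sum to $O(H_n)$. For $u\in\{\nu^*-r,\,g_1,\,g_2\}$, put $F_u(n)=\sum_{s\le n}u(\pi_s)$. The maximal Azuma–Hoeffding inequality converts realized sums to these means at a cost of $\sqrt{2TL}$. Together with (5), this gives
$$F_u(n)=O(L^2H_n),\qquad H_n=O\Big(L\sqrt{KT(\mathrm{Est}_n+\sqrt D+T\zeta^2)}\Big).\tag{6}$$

**Replay Rounds.** A signed sum over a single block need not be small, so we group replays by their length $2^j$. Blocks of this length are replayed in order. Suppose $k$ of them are complete and a fraction $\phi$ of the next has been played. The conditional means of $u$ over these rounds sum to
$$(1-\phi)F_u(k2^j)+\phi F_u((k+1)2^j),$$
a convex combination of prefix sums covered by (6). There are $O(L)$ lengths. Another application of Azuma–Hoeffding now bounds all three quantities in (2) by $O(\Gamma)$ at every time, with $\mathrm{Est}$ counted only up to that time. The total failure probability is at most $(T+2T+6)e^{-L}\le p$.

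**Regret after Stopping.** If bidding stops after round $\tau<T$, then $\sum_{s\le\tau}c_s>B-1$. Hence $(T-\tau)\rho<\mathrm V_{\rm B}(\tau)+1$. The ROI violation no longer changes, and the regret grows by $\nu^*(T-\tau)=O(\Gamma\nu^*/\rho)$. This proves the first claim.

**The Bound in Terms of $\mathcal E$.** On the rounds $[2^j,2^{j+1})$, run a fresh copy with horizon $2^j$ and failure probability $p/(1+\log_2T)$. Give it one fixed prediction, the average of the oracle's first $2^j$ predictions. By convexity of the norm, this copy has $\mathrm{Est}\le\mathcal E(2^j)^2/2^j$. Summing the bounds over the copies and applying the stopping rule once proves the second claim. ∎

### 4.2 Proof of Theorem 2

Let $\gamma=\rho=1$. For $0<\delta\le\frac14$ and $h:\mathcal X\to[-\frac18,\frac18]$, define the market $\mathsf M(\delta,h)$ as follows. A *high* bid costs $\frac12$ and earns $\mathrm{Ber}(\frac12-\delta+h(v))$. All other bids have zero reward and cost.

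**Lemma 4.** *Let $x$ be the expected fraction of high bids in the first $m$ rounds of $\mathsf M(\delta,h)$. Then $\mathbb E\,\mathrm V_{\rm ROI}(m)\ge m(\delta x-\|h\|_1)$. If $\mathbb E_vh\ge0$ and $\|h\|_1\ge4\delta$, then also $\mathbb E\,\mathrm{Regret}(m)\ge m(\frac14-\frac58x)$.*

*Proof.* A high bid has mean deficit $\delta-h(v)$, which gives the first claim. For the second, bid high always where $h>0$, and with probability $\frac12$ elsewhere. This policy's reward exceeds its cost by at least
$$\mathbb Eh_+-\tfrac12\mathbb Eh_--\delta\ge\|h\|_1/4-\delta\ge0.$$
It is feasible and costs at least $\frac14$, so $\nu^*\ge\frac14$. A high bid earns at most $\frac58$ in mean. ∎

Call a random function $h:\mathcal X\to[-\frac18,\frac18]$ **$\delta$-hidden** if $\mathbb E_vh=0$ and $\|h\|_1\ge4\delta$ almost surely, and an independent copy $h'$ satisfies $\mathbb E\,e^{5T\langle h,h'\rangle}\le17/16$.

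**Lemma 5.** *Let $h$ be $\delta$-hidden and $q\in[\frac38,\frac12]$. Let $P_h$ be the law of $T$ i.i.d. pairs $(v,Y)$ with $Y\sim\mathrm{Ber}(q+h(v))$. Then $\mathrm{TV}(P_0,\mathbb E_hP_h)\le\frac18$. Moreover, suppose the oracle always predicts the means of $\mathsf M(\delta,0)$. Then every algorithm has expected violation at least $\delta T/8$ in $\mathsf M(\delta,0)$, or expected regret at least $T/11$ in some $\mathsf M(\delta,h)$.*

*Proof.* Since $q(1-q)\ge\frac15$, the bound $1+y\le e^y$ and Jensen's inequality give
$$1+\chi^2(\mathbb E_hP_h\,\|\,P_0)=\mathbb E\Big(1+\frac{\langle h,h'\rangle}{q(1-q)}\Big)^T\le\frac{17}{16}.$$
Thus $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac18$.

Now take $q=\frac12-\delta$, which is allowed because $\delta\le\frac1{32}$. The entire interaction is a function of the $T$ pairs and the algorithm's randomness. If the violation in $\mathsf M(\delta,0)$ is below $\delta T/8$, then $x\le\frac18$ there. Hence $x\le\frac14$ on average over $h$, and Lemma 4 gives average regret at least $3T/32$. ∎

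**Proof of (i).** Let $\mu$ be uniform on $[0,1]$, divided into $k=D-2$ equal cells. Let $\psi_j$ be $+1$ on one half of cell $j$, $-1$ on the other half, and zero elsewhere. Put $h=8\delta\sum_j\sigma_j\psi_j$ with independent uniform signs $\sigma_j$. Then $|h|=8\delta\le\frac18$, and
$$\mathbb E\,e^{5T\langle h,h'\rangle}=\cosh(320T\delta^2/k)^k\le\exp\big((320T\delta^2)^2/2k\big)\le17/16.$$
So $h$ is $\delta$-hidden. Let $\mathcal V$ be spanned by the indicators of the two non-null bids and the functions $\psi_j(v)\mathbb I\{b=\text{high}\}$. Lemma 5 proves the claim.

**Proof of (ii).** Keep $h$ and $\mathcal V$. The high bid now costs $\frac12$ and earns $\mathrm{Ber}(\frac12-\xi+h(v))$. A *low* bid costs $\frac14$ and earns exactly $\frac14+\xi$, which gives margin $\xi/2$. The oracle predicts the market with $h=0$.

When $h=0$, every bid satisfies $c-r\ge8\xi(c-\frac38)$. Write $V=\mathrm V_{\rm ROI}(T)$. Then $V\ge8\xi(\sum_tc_t-\frac38T)-|N|$, where $N$ is a martingale sum of variance at most $T/4$. By Chebyshev's inequality, $|N|\le\delta T/2$ with probability at least $\frac78$. Suppose the first alternative fails. Then, with probability at least $\frac58$,
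$$\sum_tr_t=\sum_tc_t-V\le\frac{3T}8+\Big(\frac1{8\xi}-1\Big)V+\frac{|N|}{8\xi}\le\frac{3T}8+\frac{\delta T}{8\xi}.\tag{7}$$
By Lemma 5, for some realization of $h$, the total reward obeys this bound with probability at least $\frac12$.

In that market, bid high where $h>0$. Elsewhere, bid high with probability $\omega=2\delta/\xi\le\frac12$, and low otherwise. Reward exceeds cost by $4\delta(1-\omega)-\omega\xi\ge0$, and the cost is $\frac38+\frac\omega8$. Thus $\nu^*\ge\frac38+\frac{\delta}{4\xi}$, and (7) gives regret at least $\delta T/(8\xi)=\mathcal E/(64\xi)$. ∎

## 5 INSTANTIATIONS: SETTINGS, RESULTS, AND COMPARISONS

In this section $K\ge3$ and $\rho$ are fixed, the bounds are in expectation, and the lower bounds use $\gamma=\rho=1$. The upper bounds use bandit feedback, while the lower bounds allow full feedback.

We use a standard oracle. Let $\mathcal W_1,\mathcal W_2,\dots$ be finite-dimensional spaces of bounded functions, and let $\zeta_j$ be the larger of the sup-norm distances of $r$ and $c$ from $\mathcal W_j$. The radius-2 ball of $\mathcal W_j$ has a $1/T$-net with at most $(5T)^{\dim\mathcal W_j}$ elements. Clip these to $[0,1]$ and spread prior mass proportional to $j^{-2}$ evenly over them.

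Exponentially weighted averaging has square-loss regret at most $2\ln(1/w)$ against an element of prior mass $w$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3). The noise variance cancels in expectation, so
$$\mathbb E\,\mathrm{Est}=O\Big(\min_j\big\{\dim\mathcal W_j\,\ln T+\ln j+T\zeta_j^2\big\}\Big).\tag{8}$$
We combine (8) with Theorem 1, using $p=1/T$ and Jensen's inequality.

### 5.1 Bidding under Unknown Smoothness

Let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal H_\beta$ consist of the markets in which every $r(\cdot,b)$ and $c(\cdot,b)$ has $\beta$-Hölder norm at most one. Put $\alpha(\beta)=\frac{\beta+d}{2\beta+d}$. Constants may depend on $d$, $\beta$ and $\beta_0$.

**Corollary 1.** *Fix $\beta_0>0$. A single algorithm has regret and anytime ROI violation*
$$\tilde O\big(T^{\alpha(\min\{\beta,\,2\beta_0\})}\big)\quad\text{on }\mathcal H_\beta,\text{ for every }\beta\ge\beta_0.$$
*Conversely, every algorithm with regret below $T/11$ throughout $\mathcal H_{\beta_0}$ has regret or violation $\Omega(T^{\alpha(\min\{\beta,2\beta_0\})})$ on some market in $\mathcal H_\beta$.*

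*Proof.* Piecewise polynomials of degree less than $\beta$ on $N^d$ equal cubes approximate $\mathcal H_\beta$ within $O(N^{-\beta})$. Listing these spaces for all degrees and all $N$ in (8) gives $\mathbb E\,\mathrm{Est}=\tilde O(T^{d/(2\beta+d)})$. For $\mathcal V$, take the space for $\beta_0$ with $N=\lceil T^{2/(4\beta_0+d)}\rceil$. Then $\sqrt D+T\zeta^2=O(T^{d/(4\beta_0+d)})$, and Theorem 1 gives the upper bound.

For the converse, fix a smooth nonzero function $\psi$ of mean zero, supported inside the unit cube. With the same $N$ and a small constant $a$, let
$$h(v)=aN^{-\beta_0}\sum_{j\in\{0,\dots,N-1\}^d}\sigma_j\psi(Nv-j).$$
Then $\mathbb Ee^{5T\langle h,h'\rangle}\le\exp(O(a^4T^2N^{-4\beta_0-d}))\le17/16$. So $h$ is $\delta$-hidden with $\delta=\Theta(N^{-\beta_0})$, and $\mathsf M(\delta,h)\in\mathcal H_{\beta_0}$. Lemma 5 forces violation $\Omega(T^{\alpha(2\beta_0)})$ in $\mathsf M(\delta,0)$, which lies in every $\mathcal H_\beta$.

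The bound $\Omega(T^{\alpha(\beta)})$ is the classical one. Take zero costs and two bids with Bernoulli means $\frac12$ and $\frac12+h$, where $h$ now uses $\beta$ and $N=\lceil T^{1/(2\beta+d)}\rceil$. Flipping one sign changes the law of the data by relative entropy $O(a^2)$. In each round, given the context, the learner therefore misses the better bid with probability at least $\frac14$. Its average regret is at least $T\|h\|_1/4$. ∎

**Remark 2.** For Lipschitz markets with $d=4$, merely having sublinear regret forces violation $\Omega(T^{3/4})$ in a market where the context is irrelevant. Having sublinear regret for every $\beta_0>0$ forces violation $T^{1-o(1)}$ in such markets. With a constant Slater margin and full feedback, by contrast, Remark 1 and the oracle (8), run separately for each bid, give $\tilde O(T^{\alpha(\beta)})$ for all $\beta>0$ at once.

### 5.2 Linear Models of Unknown Dimension

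Let $\mathcal W_1\subset\mathcal W_2\subset\cdots\subset\mathcal V$ be nested spaces of bounded functions, with $\dim\mathcal V=D\le T^2$. Suppose $r$ and $c$ lie in an unknown member of dimension $d_*$. By (8) and Theorem 1, regret and violation are
$$\tilde O\big(\sqrt{d_*T}+D^{1/4}\sqrt T\big).$$
Model selection is thus free when $d_*\ge\sqrt D$. Theorem 2(i) shows that the second term is needed even for constant $d_*$.

This guarantee depends on knowing the context distribution.

**Proposition 1.** *Let $T$ be large and $10T\le D\le T^{3/2}$. Consider markets with $D$ contexts, one non-null bid and unknown $\mu$. Every algorithm has violation $\Omega(\sqrt D\,T^{1/4})$ in some market with an exact oracle, or regret at least $T/20$ in some market with $\mathcal E=O(\sqrt D\,T^{1/4})$.*

The proof is in Appendix C.5.

**Remark 3.** Guo et al. (2026) use $\mu$ to evaluate constraints in the mean. Proposition 1 shows that it also has statistical value. At $D=T^{3/2}$, the price of missing error bars is $\tilde O(T^{7/8})$ when $\mu$ is known and linear when it is not.

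### 5.3 Boosted Stumps

Let $\mu$ be uniform on $\{\pm1\}^T$, and let the means lie in $\frac12+\mathcal G$, where
$$\mathcal G=\{\theta_0+\langle\theta,v\rangle:\ |\theta_0|+\|\theta\|_{\ell_1}\le\tfrac12\}.$$

**Corollary 2.** *Regret and violation $\tilde O(T^{3/4})$ are achievable without any external oracle. Every algorithm with regret below $T/11$ for all these markets and all oracles has violation $\Omega(T^{3/4})$ in some market with an exact oracle.*

*Proof.* Exponentiated gradient has square-loss regret $O(\sqrt{T\ln T})$ on this class (Kivinen & Warmuth, 1997). Square-loss regret $R$ implies $\mathrm{Est}=O(R+\ln T)$ with probability $1-1/T$ (Foster & Rakhlin, 2020). Run Steps 1 and 2 alone, with $U$ fixed at this known bound. Lemmas 1 and 2 and the stopping argument give the first claim.

For the second, let $k=\lfloor\sqrt T\rfloor$. Choose a uniform coordinate $j_i$ from each of $k$ disjoint blocks of size $k$, and put $h=\frac1{8k}\sum_i\sigma_iv_{j_i}$. Khintchine's inequality gives $\|h\|_1\ge1/(8\sqrt{2k})$. Since $T\le3k^2$,
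$$\mathbb Ee^{5T\langle h,h'\rangle}=\Big(1+\frac{\cosh\big(5T/(64k^2)\big)-1}{k}\Big)^k\le\frac{17}{16}.$$
Lemma 5 applies with $\delta=\Theta(T^{-1/4})$. ∎

**Remark 4.** In this class, testing is as hard as learning. Even an exact oracle improves the worst-case rate by at most logarithmic factors unless it comes with a certificate.

## 6 CONCLUSION

Slater's condition lets a bidder use predictions without knowing their accuracy. Without it, the bidder must test them. We determined the resulting price for linear, smooth and sparse models, and characterized it for symmetric convex classes under full feedback. Our bounds are tight up to logarithms for a fixed number of bids and a fixed budget rate. The sharp dependence on those two parameters remains open, as does a version of Theorem 3 for bandit feedback.

## REFERENCES

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

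A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

T. Cai and M. Low. Adaptive confidence balls. *Annals of Statistics*, 2006.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

Z. Feng, S. Padmanabhan, and D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. *The Web Conference*, 2023.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

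D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

H. Guo and X. Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, 2024.

H. Guo, L. Zu, and X. Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, 2025.

H. Guo, H. Zhang, J. Pan, S. Huang, N. Xie, L. Xiao, H. Gu, J. Jiang, and X. Liu. Towards safe and optimal online bidding: A modular look-ahead Lyapunov framework. 2026.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. Juditsky and S. Lambert-Lacroix. Nonparametric confidence set estimation. *Mathematical Methods of Statistics*, 2003.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

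W. Kong, E. Brunskill, and G. Valiant. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

B. Laurent. Efficient estimation of integral functionals of a density. *Annals of Statistics*, 1996.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

R. Nickl and S. van de Geer. Confidence sets in sparse regression. *Annals of Statistics*, 2013.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

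A. Slivkins, K. A. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A RELATED WORKS

**Testing and confidence sets.** The fourth-root rate for honest confidence balls goes back to Li (1989). The adaptation window $[\beta_0,2\beta_0]$ for such balls appears in Juditsky & Lambert-Lacroix (2003), Cai & Low (2006), and Robins & van der Vaart (2006). Nickl & van de Geer (2013) establish limits on adaptation for sparse models. These results restrict *inference*, while point estimators adapt freely. Theorems 2 and 3 show that a constrained bidder inherits the restrictions, although it is never asked for a confidence statement.

Lemma 3 uses the classical quadratic U-statistic (Bickel & Ritov, 1988; Laurent, 1996). Lemma 5 uses Ingster's mixture method (Ingster & Suslina, 2003). The heavy and light contexts in Proposition 1 come from closeness testing (Diakonikolas & Kane, 2016).

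**Adaptation in unconstrained bandits.** The closest algorithmic precedent is Foster et al. (2019), who use a quadratic estimator for model selection. Under eigenvalue conditions and for fixed $K$, their bounds include $\tilde O(T^{3/4}+\sqrt{d_*T})$. Kong et al. (2020) estimate the optimal value with fewer samples than learning requires. Foster et al. (2020) adapt to unknown misspecification, and Marinov & Zimmert (2021) prove limits on model selection that arise from costly exploration. Our lower bounds hold even when observations are free.

**Control.** Exponential multipliers appear in Feng et al. (2023) and Sinha & Vaze (2024). Yu et al. (2026) stabilize a dual process without Slater's condition in online convex optimization. The policy (4) and Lemma 2 are the inverse gap weighting method of Abe & Long (1999) and Foster & Rakhlin (2020). The dyadic audit schedule follows the tree counter of Dwork et al. (2010).

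## B COMPARISON TABLE

Logarithms and the dependence on $K$ and $\rho$ are omitted. The first three rows assume an oracle with polylogarithmic squared error.

| Reference | Slater-free | Required knowledge of oracle error | Regret and violation |
|---|---|---|---|
| Slivkins et al. (2023) | No | Cumulative bound | $\sqrt T/\xi$ |
| Guo & Liu (2024); Sarkar & Sinha (2026) | Yes | Cumulative bound | $T^{3/4}$ |
| Guo et al. (2025); Ben Yahmed (2026) | Yes | Pointwise intervals | $\sqrt T$ |
| Guo et al. (2026), as stated | Yes | Uniform intervals | Certified $\mathcal E_r+\mathcal E_c$ |
| Theorems 1 and 2 | Yes | None | Actual $\mathcal E+D^{1/4}\sqrt T$, with a tight additive term |

## C DETAILED PROOFS

### C.1 Proof of Lemma 1

In a controller round, let $S=\lambda_1+\lambda_2\le M$ and $X=\nu^*-r_t+\sum_i\lambda_ig_{i,t}$. Then $|X|\le2M$. Every feasible policy $\pi$ has $r(\pi)\le(1+S)\ell(\pi)$, so
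$$\mathbb E[X\mid\text{past}]\le(1+S)\Delta\le2M\Delta.$$
Apply the maximal Azuma–Hoeffding inequality to the centered variables $X/(2M)$, with a union bound over starting rounds. With probability at least $1-Te^{-L}$, all their interval sums are at most $\sqrt{2TL}\le H$. We work on this event.

Let $S^+$ be the value of $S$ after the queue update and before any reset. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$,
$$S^+-S\le\eta\sum_i\lambda_ig_{i,t}.$$
Call the rounds with a given cap $M$ a *stage*. Each stage starts at $S=2$. Summing over any initial part of a stage gives
$$\sum(\nu^*-r_t)+8H(S^+-2)\le\sum X\le4MH.\tag{9}$$

**Regret.** By (9), an unfinished stage has regret at most $16H+4MH$. A finished stage has $S^+>M$, and so has regret at most $16H-4MH$. Its regret is also at least $-T$, so its cap is at most $4+T$. Hence the number $J$ of finished stages is $O(L)$. With $M_j=4\cdot2^j$, the total regret is at most
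$$16H(J+1)+4H\Big(M_J-\sum_{j<J}M_j\Big)=16H(J+2).$$

**Constraint Violation.** Before each update, $Q_i\le8H\ln M$. The sum of $g_{i,t}$ over the first $m$ rounds of a stage is therefore at most $8H\ln M+1+\eta m$. There are $O(L)$ stages, $\ln M=O(L)$, and $\eta T\le H$. The total is $O(L^2H)$. ∎

### C.2 Proof of Lemma 2

Fix a context and a bid $b^*$. Write $\pi=\pi_n(\cdot\mid v)$ and $u=\ell-\bar\ell$. From (4),
$$\bar\ell(b^*)-\mathbb E_\pi\bar\ell=\frac{K-1/\pi(b^*)}{\kappa}.$$
The AM–GM inequality gives
$$u(b^*)\le\frac1{\kappa\pi(b^*)}+\frac\kappa4\mathbb E_\pi u^2,\qquad-\mathbb E_\pi u\le\frac1\kappa+\frac\kappa4\mathbb E_\pi u^2.$$
Adding these, $\ell(b^*)-\mathbb E_\pi\ell\le(K+1)/\kappa+\frac\kappa2\mathbb E_\pi u^2$. The normalization of the score ensures $|u|\le\max\{|\bar r_n-r|,|\bar c_n-c|\}$. Maximize over $b^*$ and average over contexts. ∎

### C.3 Proof of Lemma 3

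If $m<16L$, output $A=m$. Otherwise form $8L$ disjoint groups of size $k=\lfloor m/(8L)\rfloor\ge2$.

Add $\bar f$ to the known subspace, and let the vector $\varphi$ list an orthonormal basis of the result. It has at most $2D$ entries. Put $W_i=(Y_i-\bar f(z_i))\varphi(z_i)$. Its covariance satisfies $\Sigma\preceq I$, because $|Y_i-\bar f(z_i)|\le1$. Its mean $\theta$ is the coefficient vector of the projection of $f-\bar f$. Hence $a=|\theta|^2$ satisfies
$$\|f-\bar f\|_P^2-\zeta^2\le a\le\|f-\bar f\|_P^2.$$
Within a group, $Z=\frac1{k(k-1)}\sum_{i\ne j}\langle W_i,W_j\rangle$ has mean $a$ and variance
$$\frac{4\theta^\top\Sigma\theta}k+\frac{2\operatorname{tr}\Sigma^2}{k(k-1)}\le\frac{4a}k+\frac{8D}{k^2}.$$
Let $y=14\sqrt D/k$. By Chebyshev's inequality, with probability at least $\frac34$,
$$|Z-a|\le4\sqrt{a/k}+6\sqrt D/k\le a/2+y.$$
By Hoeffding's inequality, the median $\tilde Z$ over the groups satisfies the same bound with probability at least $1-e^{-L}$. In that case $a\le2(\tilde Z+y)\le3a+4y$. Output $A=m(2\tilde Z+2y+\zeta^2)$. Since $m/k\le16L$, we have $4my\le900L\sqrt D$. ∎

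### C.4 Proof of Theorem 3

Here $L=\lceil\ln(9KT^2)\rceil$.

**From a Bidder to an Auditor.** Let $s=1/(8C)$. Take $\delta$ from the grid $2^{-2},2^{-3},\dots$, ending at the first value below $1/T$. Given a sample $(v,Y)$, draw a Bernoulli reward with mean $\frac12-\delta\pm s(Y-\frac12)$. This simulates a round of $\mathsf M(\delta,\pm sh)$. That market is in the class, because $-\delta$ and $\pm sh$ both lie in $\frac12\mathcal G$. Let the oracle predict $\mathsf M(\delta,0)$, so that $\varepsilon_t=s\|h\|_2\le s/4$.

Split the $n$ samples into $\Theta(L)$ groups of equal size $m$. If $m<32\Lambda$, output $\frac14$, which is valid and is $O(L\Lambda/n)$. Otherwise, let $x_\delta^\pm$ be the bidder's expected fraction of high bids over $m$ simulated rounds, and let $x_\delta=\max\{x_\delta^+,x_\delta^-\}$. Lemma 4 and the bidder's guarantee give two facts.

1. If $\delta\le s\|h\|_1/4$, use the sign for which $\pm\mathbb E_vh\ge0$. Then $\frac14-\frac58x_\delta\le\frac1{32}+\frac1{32}$, so $x_\delta\ge\frac14$.
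2. If $x_\delta\ge\frac18$, the violation bound gives $\delta\le8\big((C+1)s\|h\|_2+\Lambda/m\big)$.

Run each simulation once on every group and average the results. By Hoeffding's inequality and a union bound, all $x_\delta$ are estimated within $\frac1{16}$ with probability at least $\frac34$. Let $\hat\delta$ be the largest grid value whose estimate is at least $\frac3{16}$, or zero if there is none. Output
$$A=\frac4s\Big(2\hat\delta+\frac1T\Big).$$
The first fact gives $A\ge\|h\|_1$. The second gives $A\le128C\|h\|_2+O(CL\Lambda/n)$.

**From an Auditor to a Bidder.** Use the null bid in rounds 1 and 2. For $m=1,2,4,\dots$, prepare the epoch $(2m,4m]$ as follows.

For each of the $2K$ functions $f=r(\cdot,b)$ or $c(\cdot,b)$, average the oracle's first $m$ predictions. Choose $\tilde f\in\frac12+\mathcal G$ whose $L_2$ distance from this average is within $1/(CT)$ of the smallest possible. Then
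$$\|\tilde f-f\|_2\le2\mathcal E(m)/m+1/(CT).$$

Under full feedback, the rounds $(m,2m]$ supply i.i.d. observations $(v,Y)$ of $f$, independent of $\tilde f$. Replace each label by a Bernoulli variable with mean $\frac12+(Y-\tilde f(v))/4$. This gives an auditing instance with $h=(f-\tilde f)/4\in\frac12\mathcal G$. Let $A_f$ be the median output of the auditor on $8L$ disjoint groups, or $\frac14$ if $m<8L$. With probability at least $1-e^{-L}$,
$$\tfrac14\|f-\tilde f\|_1\le A_f=O\big((C\mathcal E(m)+L\Lambda)/m\big).$$

During the epoch, run a new controller and bid greedily for the score computed from the functions $\tilde f$. Each shortfall is at most $2\sum_f\|f-\tilde f\|_1\le8\sum_fA_f$. Lemma 1 therefore applies with the computable allowance
$$H=16m\sum_fA_f+\sqrt{2TL}=\tilde O\big(C\mathcal E(m)+\Lambda\big).$$
Summing over epochs bounds all three quantities in (2) by $\tilde O(C\mathcal E(t)+\Lambda)$, for every $t$, with probability at least $1-1/T$. The failure event contributes $O(1)$ to the expectations. ∎

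### C.5 Proof of Proposition 1

Let $\delta=a\sqrt D\,T^{-3/4}$ for a small constant $a$. Independently, make each context *heavy* with probability $T/D$ and *light* otherwise. Give heavy contexts weight $w=1/T$ and light contexts weight $w=1/D$, and let $\mu$ be proportional to $w$.

Use the market $\mathsf M(\delta,h)$, with the oracle predicting $h=0$. Under the null hypothesis, $h=0$. Under the alternative, $h$ vanishes on heavy contexts and takes independent uniform values $\pm\delta$ on light ones. In the latter case, $\mu(h>0)\ge\frac15$ with probability $1-o(1)$, by Chebyshev's inequality. Bidding exactly on that set is feasible, so $\nu^*\ge\frac1{10}$.

Give the learner a $\mathrm{Poisson}(2Tw)$ number of labelled samples from each context, in random order. Given $\mu$, $h$ and the total number, these samples are i.i.d. Since $\sum w\ge1$, there are at least $T$ of them with probability $1-o(1)$, which suffices to simulate the interaction. Under either hypothesis, the data of different contexts are independent.

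A given context is light and has $k$ samples with probability at most $(2T/D)^k/k!$. It has $k$ samples with probability at least $(T/D)e^{-2}2^k/k!$. For a light context with $k$ samples, the $\chi^2$ divergence between the two label laws is
$$\tfrac12\big[(1+y)^k+(1-y)^k\big]-1,\qquad y=\frac{\delta^2}{1/4-\delta^2}\le5\delta^2\le1.$$
This vanishes for $k\le1$ and is at most $2^ky^2$ otherwise. The divergence for one context is therefore at most
$$e^2y^2\,\frac DT\sum_{k\ge2}\frac{(2T/D)^{2k}}{k!}=O(\delta^4T^3/D^3).$$
Over all $D$ contexts it is $e^{O(a^4)}-1$. For small $a$ and large $T$, the two interactions are thus within $\frac1{50}$ in total variation.

If the average violation under the null hypothesis is below $\delta T/50$, then the expected fraction of high bids under the alternative is at most $\frac1{25}$. Each such bid earns at most $\frac12$ in mean. The average regret is then at least $(\frac1{10}-\frac1{50}-o(1))T\ge T/20$, while $\mathcal E\le\delta T$. ∎
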